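# A Short Proof for Multicriteria Semi-obnoxious Network Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-obnoxious facility should be near its users by some criteria and far from them by others. Hamacher, Labbé, Nickel and Skriver showed that, for $Q$ minisum and maxisum objectives on an undirected network with $n$ nodes, $m$ edges and a given distance matrix, all efficient locations can be found with $O(Qm^2n^2)$ arithmetic operations and comparisons.

We give a short proof of this result. Dominance between two subedges is written as a linear system with one strict inequality, and one variable is eliminated. This needs neither a linear programming subroutine nor an analysis of weak dominance. The argument extends to continuous piecewise linear objectives. We also derive the same authors' three theorems on directed networks from one observation about closed walks.

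Keywords: Multicriteria, Semi-obnoxious, Facility Location, Networks, Fourier–Motzkin Elimination.

## 1 Introduction

A waste plant is cheap to serve when it lies near the towns that use it, yet none of these towns wants it as a neighbor. On a road network such a conflict can be described by several weighted sums of distances, some to be minimized and some to be maximized. The planner then asks for the efficient locations, those at which a gain in one objective must be paid for in another.

The single maxisum objective is studied in Church and Garfinkel [3], and several minisum objectives are treated in Hamacher, Labbé and Nickel [6]. The mixed model is solved in Hamacher, Labbé, Nickel and Skriver [7]. In the classification used there, it is the problem

$$1/G/\bullet/d(\mathcal V,G)/(Q_1\text{-}\textstyle\sum_{obnox},\,Q_2\text{-}\sum)_{Par}.$$

The main result of [7], given as Algorithm 3.3 and its analysis, is that the efficient set can be computed in $O(Qm^2n^2)$ time. We prove this result with the same deterministic bound, for every $Q$ and without general position assumptions.

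The proof in [7], which builds on [6], is the simplest earlier one known to us. It cuts the network into subedges and compares them in pairs. Each comparison solves two linear programs by the algorithm of Megiddo [9]. These programs describe only weak dominance, so their answers must be corrected. One takes the midpoint of each optimal solution set, tests it for ties, and selects one of four deletion rules.

We keep the subedges and the pairwise comparison, but replace the comparison step. A single strict inequality makes the system describe dominance exactly, and the set to be deleted is then just its projection. The optimal solutions, the midpoints, the tie tests and the case distinction all disappear. We compute the projection directly, and the only nontrivial result we import is linear-time median selection [2].

The ingredients have earlier sources. Testing efficiency by a sum of slacks is standard, see Benson [1]. Pairing inequalities and cutting at a median is the idea of Megiddo [9] and Dyer [4]. Cuts on one variable are combined with Fourier–Motzkin elimination in Hochbaum and Naor [8], see also Fukuda and Szedlák [5]. In our version each cut is decided by at most four inequalities, and ties may be broken arbitrarily.

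Section 2 states the model. Section 3 treats the node problem and the directed problem, and then proves the main theorem. Center objectives follow in Section 4, and Section 5 contains concluding remarks. The faster method in [7] for the special case $Q=2$ is a separate result, which we do not reprove.

## 2 Problem formulation and definitions

Let $G(\mathcal V,\mathcal E)$ be a connected simple network with nodes $v_1,\dots,v_n$ and $m\ge1$ edges of lengths $l(e)>0$. A directed network is written $G_D$ and is assumed strongly connected. As in [7], the **distance matrix** $D=(d(v_i,v_j))$ is given. Running times count arithmetic operations and comparisons on real numbers.

A **point** $x=(e,t)$, $0\le t\le1$, lies on $e=(v_i,v_j)$ at the fraction $t$ of the way from $v_i$ to $v_j$. In an undirected network,

$$d(x,v_k)=\min\{\,d(v_i,v_k)+t\,l(e),\ \ d(v_j,v_k)+(1-t)\,l(e)\,\}. \tag{1}$$

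In a directed network, distances are the lengths of shortest directed walks. A **subedge** consists of the points of one edge whose parameter lies in an interval.

The objectives are indexed by $\mathcal Q=\{1,\dots,Q\}$, which is partitioned into $\mathcal Q_1$ and $\mathcal Q_2$. All weights $w_k^q$ are negative for $q\in\mathcal Q_1$ (**obnoxious** objectives) and positive for $q\in\mathcal Q_2$ (**desirable** objectives). With these signs every objective is minimized. On $G$ we put

$$f^q(x)=\sum_{k=1}^n w_k^q\,d(x,v_k), \tag{2}$$

and on $G_D$ we put

$$f^q(x)=\sum_{k=1}^n w_k^q\,r_k(x),\qquad r_k(x)=d(x,v_k)+d(v_k,x). \tag{3}$$

We write $f=(f^1,\dots,f^Q)$.

**Definition 1** *A point $y$ **dominates** a point $x$ if $f^q(y)\le f^q(x)$ for all $q\in\mathcal Q$ and $f(y)\ne f(x)$. A point that no point dominates is **efficient**. The set of efficient points is $\mathcal X_{Par}$.*

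Nonnegative numbers have a positive sum exactly when they are not all zero. Hence $y$ dominates $x$ if and only if

$$f^q(x)-f^q(y)\ge0\quad(q\in\mathcal Q),\qquad \sum_{q\in\mathcal Q}\bigl(f^q(x)-f^q(y)\bigr)>0. \tag{4}$$

### 2.1 Example

The undirected example in [7, Section 2.1] has two subedges, with points $x(t)$ and $y(s)$ for $0\le s,t\le1$, on which

$$f(x(t))=(-27-3t,\ 29+4t),\qquad f(y(s))=(-25-3s,\ 23+4s).$$

Here (4) reads $s\ge t+\frac23$, $s\le t+\frac32$, $s<t+4$. A solution $s\in[0,1]$ exists exactly for $t\in[0,\frac13]$, and this is the part of the first subedge that the second dominates.

If the first subedge is compared with itself, (4) reads $s\ge t$, $s\le t$, $s<t$. There is no solution, so nothing is deleted. Without the strict inequality every $t$ would be feasible, and a further test would be needed.

## 3 Solution method for $Q$ criteria

We begin with two easy cases. The main theorem, in Section 3.3, does not depend on them.

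### 3.1 An easy case: location at the nodes

If only nodes are feasible, evaluating $f$ at all nodes and comparing all pairs takes $O(Qn^2)$ time, as in [6, 7].

### 3.2 An easy case: directed networks

The next statement comprises Theorems 1, 2 and 3 of [7].

**Theorem 1** *Let $e$ be an edge of $G_D$. Every objective (3) is constant on the interior of $e$. If $x$ is an interior point and $v$ an endnode of $e$, then $f^q(v)>f^q(x)$ for $q\in\mathcal Q_1$ and $f^q(v)<f^q(x)$ for $q\in\mathcal Q_2$.*

**Proof:**
The number $r_k(x)$ is the length of a shortest closed walk through $v_k$ and $x$. If $x$ is interior to $e$, such a walk traverses all of $e$. Therefore $r_k(y)\le r_k(x)$ for every point $y$ of $e$ and every $k$. If $y$ is also interior, equality follows by symmetry. If $y$ is an endnode $v_i$, the inequality is strict for $k=i$, since $r_i(v_i)=0$. Multiply by the weights and add. ■

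It thus suffices to compare the $n$ nodes and one interior point of each edge. This gives $\mathcal X_{Par}$ in $O(Q(n+m)^2)$ time.

### 3.3 Solving the undirected problem

On a pair of subedges where $f$ is affine, (4) is a linear system in two variables $s$ and $t$. For any such system $S$ we define its **projection**

$$I(S)=\{\,t \mid (s,t)\text{ satisfies }S\text{ for some }s\,\}.$$

This set is convex, so it is an interval, possibly empty. Computing an interval includes deciding which of its endpoints belong to it.

We use the theorem of Blum *et al.* [2] that a median of $p$ numbers can be found deterministically in $O(p)$ time. A median is a value $\tau$ such that at least half of the numbers are $\le\tau$ and at least half are $\ge\tau$.

**Lemma 1** *If $S$ consists of $k$ linear inequalities in $s$ and $t$, at most one of them strict, then $I(S)$ can be computed in $O(k)$ time.*

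**Proof:**
Scale each inequality to the form $\varepsilon s\ge L(t)$ or $\varepsilon s>L(t)$, where $L$ is affine and $\varepsilon\in\{-1,0,1\}$ is called its *type*. A suitable $s$ exists exactly when the inequalities of type $0$ hold and every lower bound on $s$ is at most every upper bound, strictly so if one of the two is strict. This is Fourier–Motzkin elimination, and it gives $I(S)$ in constant time for $k\le16$.

For larger $k$ it suffices to compute $R(S)=I(S)+[0,\infty)$. Indeed, reversing the $t$-axis then gives $I(S)+(-\infty,0]$, and the interval $I(S)$ is the intersection of these two sets. We shrink $S$ while preserving $R(S)$.

*Cutting.* For any number $\tau$, one of the inequalities $t\le\tau$ and $t\ge\tau$ can be appended to $S$ without changing $R(S)$, and we can find it in $O(k)$ time. To see this, let $S_\tau$ consist of the strict inequality and, for each type, one non-strict inequality with the largest $L(\tau)$, as far as these exist. This subsystem has at most four members and is equivalent to $S$ on the line $t=\tau$. Compute the interval $I(S_\tau)\supseteq I(S)$.

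- If it contains $\tau$, then so does $I(S)$, and appending $t\le\tau$ preserves $R(S)$.
- Otherwise it lies on one side of $\tau$, and appending the inequality for that side preserves $I(S)$.

*Pruning.* Pair off non-strict inequalities of equal type, forming at least $(k-4)/2$ disjoint pairs. For a pair with right-hand sides $L$ and $L'$, let $c$ be the zero of $L-L'$, or $c=0$ if this difference is constant. On each of the half-planes $t\le c$ and $t\ge c$, one member of the pair implies the other. Now cut at a median $\tau$ of the numbers $c$. Whichever side is kept, at least half of the pairs have a member that is redundant on that side. Delete one such member from each of these pairs.

This round takes $O(k)$ time, creates no strict inequality, and leaves at most

$$k+1-\frac{k-4}{4}\le\frac78\,k$$

inequalities. Repeat it until at most $16$ remain. The costs are bounded by a geometric series with sum $O(k)$. ■

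As in [7], the algorithm describes $\mathcal X_{Par}$ by the intervals that are deleted from the network.

**Theorem 2** *For an undirected network with given distance matrix and $Q$ objectives of the form (2), the set $\mathcal X_{Par}$ can be computed in $O(Qm^2n^2)$ time.*

**Proof:**
By (1), each function $d(\cdot,v_k)$ has at most one breakpoint inside an edge. These breakpoints are the bottleneck points of [3]. Cutting the edges at them gives $N\le m(n+1)$ closed subedges, on each of which $f$ is affine. Finding these subedges and evaluating $f$ at their ends takes $O(Qmn^2)$ time.

Take two of them, $A$ and $B$, not necessarily distinct, and parametrize them affinely as $x_A(t)$ and $x_B(s)$ over $[0,1]$. Let $S_{AB}$ consist of (4) for $x=x_A(t)$ and $y=x_B(s)$, together with $0\le s\le1$ and $0\le t\le1$. These are $Q+5$ linear inequalities, one of them strict. By (4), a point of $B$ dominates $x_A(t)$ if and only if $t\in I(S_{AB})$. Since the subedges cover the network,

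$$\mathcal X_{Par}\cap A=x_A\Bigl([0,1]\setminus\bigcup_B I(S_{AB})\Bigr). \tag{5}$$

By Lemma 1, the $N^2$ intervals $I(S_{AB})$ are found in $O(QN^2)=O(Qm^2n^2)$ time. ■

The whole procedure is as follows.

Algorithm 3.3:

1. Cut the edges at the bottleneck points.
2. For every ordered pair of subedges $A,B$, delete $x_A(I(S_{AB}))$ from $A$.
3. Output what remains.

**Remark 1** One may prefer to have (5) as an ordered list of disjoint intervals. The cost of this conversion is not discussed in [7], but it fits within the same bound.

If the ranges $f^q(A)$ and $f^q(B)$ are disjoint for every $q$, then each difference $f^q(x)-f^q(y)$ has a fixed nonzero sign, so $I(S_{AB})$ is $\emptyset$ or $[0,1]$. Such intervals need no sorting.

For every other pair, the value of some $f^q$ at an end of one subedge is attained on the other subedge. Since the weights of $f^q$ are nonzero and of one sign, its slopes on the successive subedges of an edge are strictly monotone. A given value is therefore attained on at most four subedges per edge. There are $2QN$ end values, so there are $O(QmN)$ such pairs. Sorting and merging their intervals, separately for each $A$, takes $O(QmN\log N)=O(Qm^2n\log n)$ time.

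## 4 Center objectives

The comparison step in the proof of Theorem 2 uses only that $f$ is affine on each subedge. It therefore also gives the extension stated in [7].

**Corollary 1** *Suppose that the network is divided into $N$ closed subedges on which all $Q$ objectives are affine, and that the objective values at their ends are given. Then the description (5) of $\mathcal X_{Par}$ can be computed in $O(QN^2)$ time.*

In this generality, sorting converts (5) into ordered lists in a further $O(N^2\log N)$ time.

The **center** and **anti-center** objectives on an undirected network are

$$f^q(x)=\max_k\,w_k^q\,d(x,v_k),$$

with positive and negative weights, respectively. On each subedge from Section 3.3, such an objective is the maximum of $n$ affine functions. It has at most $n-1$ breakpoints there, and they lie among the pairwise intersections of these functions. Hence Corollary 1 applies with $N=O(Qmn^2)$, and every mixture of sum and center objectives is solved in polynomial time.

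## 5 Concluding remarks

The main theorem of [7] follows from the exact description (4) of dominance and one projection lemma. For fixed $Q$, the elimination in the first paragraph of the proof of Lemma 1 already suffices. Cutting and pruning serve only to make the running time linear in $Q$.

Some step of this strength is unavoidable, because Theorem 2 on a six-node network already projects a two-variable system in linear time. Let $S$ consist of $Q$ inequalities $\alpha_qs+\beta_qt\le\gamma_q$, four of which state $\frac13\le s,t\le\frac23$. Draw a six-cycle with unit lengths on the unit cube, through the corners $000,100,110,111,011,001$. The distance from a point $x$ of the cycle to a node $v$ is $\|x-v\|_1$, which is affine in $x$ on the cube. The six gradients span $\mathbb R^3$ and sum to zero, so positive weights can be chosen with

$$f^q(x)=\beta_qx_1-\gamma_qx_2+\alpha_qx_3+\text{const}.$$

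If $(s,t)$ solves $S$, then $(1,1,s)$ dominates $x=(1-t,0,0)$. Conversely, let $y$ dominate a point $x=(1-t,0,0)$ of the cycle, and put $z=y-x\neq0$. The four bounds give $z_2/3\le z_1,z_3\le2z_2/3$, so $0<y_3<y_2$. This forces $y=(1,1,s)$ for some $s$, and then $(s,t)$ solves $S$. The inefficient points on the first edge thus correspond exactly to $I(S)$.
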